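# Combining Experiments with Off-Target Effects to Discover Linear Cyclic Models with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We study causal discovery when every intervention may also act directly on every variable it was not aimed at. The causal relations are linear, with feedback loops and latent confounders allowed. Each reagent fixes a known target at a randomized dose. Its off-target effects are unknown shifts that are linear in the dose, additive across reagents, and leave the edge coefficients unchanged. Single-reagent experiments then say nothing about the direct effects, but combinations of reagents can determine all of them. We give a condition on the experiments, extending the pair condition of Eberhardt, Hoyer and Scheines (2010), that is necessary for identifying any model and sufficient for identifying almost every model. For $n\ge4$ variables it can be met by $n+2$ two-reagent experiments, and no fewer. If experiments may have any size and $n$ is large, it costs at most one experiment more than the roughly $\log_2 n$ needed with perfectly specific reagents. For every graph with generic coefficients, we also determine which direct effects can be identified. Finally, for generic models in which every variable is on or downstream of a sufficiently long cycle, we show that interactions of bounded order between reagents can be allowed.

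## 1 INTRODUCTION

An experiment reveals the effects of a variable on the assumption that the intervention influences the system through that variable alone. Randomization does not secure this assumption, and drugs, gene knockdowns and policies often violate it. When the inhibition of one molecule changes another, the cause may be an edge of the causal graph or a side effect of the inhibitor.

Feedback makes the problem worse, since no response can be dismissed for running against the causal order. Eberhardt, Hoyer and Scheines (2010) met this difficulty in the data of Sachs et al. (2005), where inhibiting Mek strongly affects Raf, which is usually placed upstream of it. They noted that the effect could be attributed either to a cycle or to an imprecise intervention, and adopted the first explanation. We ask which experiments decide between the two, when no reagent is trusted and latent confounding is unrestricted.

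Three variables illustrate the idea. Let $t^J_{uk}$ be the response of $x_u$ to the dose of reagent $k$ when the reagents in $J$ are applied, and suppose we want the direct effect $b_{32}$ of $x_2$ on $x_3$. The response of $x_3$ to reagent 2 mixes $b_{32}$ with a side effect. But we can instead vary reagent 1, once alone and once with reagent 2 holding $x_2$ fixed. Whatever reagent 1 does to $x_3$ directly is the same in both experiments, so

$$b_{32}=\frac{t^{\{1\}}_{31}-t^{\{1,2\}}_{31}}{t^{\{1\}}_{21}}\tag{1}$$

whenever the denominator is nonzero. Neither reagent has to be specific. Equation (1) is an experimental version of a known correction for an invalid instrument, in which the instrument's direct effect is measured in a group where it cannot move the treatment (van Kippersluis & Rietveld 2018; Spiller et al. 2019).

For whole networks, the linear cyclic theory of Eberhardt et al. (2010) and Hyttinen et al. (2012, 2013) assumes specific interventions. Eaton & Murphy (2007), Jaber et al. (2020), Mooij et al. (2020) and Turkoglu et al. (2026) allow unknown targets. Independence constraints cannot solve our problem, however, since none need hold when every reagent affects every variable and all variables are confounded. Rothenhäusler et al. (2015) identify linear cyclic models from unknown shifts that are uncorrelated across variables, whereas the shifts caused by one reagent are perfectly correlated. Kang et al. (2016) allow invalid instruments provided that enough others are valid.

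In this paper no reagent needs to be valid and the off-target effects need not be sparse. Section 3 gives a procedure that extracts everything the experiments determine. Section 4 contains the main result, a necessary and sufficient condition for the experiments to identify almost every model. Section 5 derives optimal numbers of experiments. Sections 6 and 7 treat sparse graphs and interacting reagents, and Section 8 returns to the flow cytometry example.

## 2 MODEL

The observed variables are indexed by $V=\{1,\dots,n\}$, with $n\ge2$. Without intervention they satisfy

$$\mathbf x=\mathbf B\mathbf x+\mathbf e,$$

where $b_{uv}$ is the direct effect of $x_v$ on $x_u$ and $\mathbf B$ has zero diagonal. Latent confounders appear as arbitrary dependence among the disturbances $\mathbf e$. Following Eberhardt et al. (2010), we assume that every principal submatrix of $\mathbf B$ has spectral radius less than 1. In particular, $\mathbf I-\mathbf B_{UU}$ is invertible for every $U\subseteq V$.

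Each variable $x_k$ has a *reagent*. At dose $c_k$ the reagent sets $x_k=c_k$. It also adds $\gamma_{uk}c_k$ to the equation of every variable $x_u$ that is not itself targeted. The matrix $\mathbf\Gamma=(\gamma_{uk})$ of *off-target effects* is unknown and has zero diagonal.

Background knowledge is described by a set $S\subseteq V$ of *suspect* reagents: the columns of $\mathbf\Gamma$ outside $S$ are known to vanish. The model of Eberhardt et al. has $S=\emptyset$, and our main interest is in $S=V$. Pairs $(\mathbf B,\mathbf\Gamma)$ satisfying these assumptions are called *admissible*. They form an open subset of the space of free entries, and "almost all" refers to Lebesgue measure on that space.

An experiment applies the reagents in a set $J$ and leaves the variables in $U=V\setminus J$ *free*:

$$\mathbf x_J=\mathbf c_J,\qquad \mathbf x_U=\mathbf B_{UU}\mathbf x_U+(\mathbf B+\mathbf\Gamma)_{UJ}\,\mathbf c_J+\mathbf e_U .$$

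The doses are recorded, independent of $\mathbf e$, and have a nonsingular covariance matrix. The disturbances have finite variance, and their distribution may change arbitrarily between experiments. Regressing $\mathbf x_U$ on the doses gives the *experimental effects*

$$(t^J_{uk})_{u\in U,\,k\in J}=(\mathbf I-\mathbf B_{UU})^{-1}(\mathbf B+\mathbf\Gamma)_{UJ}.\tag{2}$$

A parameter is *identified* if it has the same value in all admissible models with the true experimental effects. Since the disturbance distributions are unrestricted, two models with the same experimental effects can generate the same data distributions. Our negative results therefore apply to the full distributions.

## 3 PROCEDURE

We first turn the experimental effects into linear constraints, and then show that the constraints lose no information. For $S=\emptyset$ this is the method of Hyttinen et al. (2012).

### 3.1 EXPERIMENTAL EFFECTS TO CONSTRAINTS

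Multiplying (2) by $\mathbf I-\mathbf B_{UU}$ gives, for $u\in U$ and $k\in J$,

$$t^J_{uk}=b_{uk}+\gamma_{uk}+\sum_{v\in U\setminus\{u\}}b_{uv}\,t^J_{vk}.\tag{3}$$

Let $\mathcal E_u$ be the family of experiments that leave $x_u$ free. Their constraints (3) form a linear system in the

$$p_u=n-1+|S\setminus\{u\}|$$

unknown entries in row $u$ of $\mathbf B$ and $\mathbf\Gamma$. Let $\mathbf H_u$ be its coefficient matrix.

We will also need a geometric description. Put $D=n+|S|$, and write a state as $\mathbf z=(\mathbf x,\mathbf c_S)\in\mathbb R^D$, with dose zero for a reagent that is not applied. Define the linear forms

$$\rho_v(\mathbf z)=x_v-\sum_w b_{vw}x_w-\sum_{w\in S}\gamma_{vw}c_w\quad(v\in V),$$

$$\alpha_v(\mathbf z)=x_v-c_v,\qquad \beta_v(\mathbf z)=c_v\quad(v\in S).$$

With the disturbances set to zero, experiment $J$ requires the forms in

$$A_J=\{\rho_v:v\in U\}\cup\{\alpha_v:v\in S\cap J\}\cup\{\beta_v:v\in S\cap U\}$$

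to vanish. We treat forms with different labels as distinct. Given $\mathbf x_J$, these $D-|J|$ equations determine $\mathbf z$ uniquely. Hence they are linearly independent, and their common kernel $W_J$ has dimension $|J|$. The responses to a unit dose of each reagent in $J$ form a basis of $W_J$.

The rows of $\mathbf H_u$ are these basis vectors, for $J\in\mathcal E_u$, with the coordinates $x_u$ and (if $u\in S$) $c_u$ deleted. On their span we have $\rho_u=0$ and $c_u=0$, so the deletion is injective. Thus

$$\operatorname{rank}\mathbf H_u=\dim\sum_{J\in\mathcal E_u}W_J.\tag{4}$$

### 3.2 CONSTRAINTS TO DIRECT EFFECTS

The *pair condition* holds for $(j,u)$ if some experiment targets $x_j$ and leaves $x_u$ free.

**Lemma 1** *For every admissible model:*

*(a) An unknown in row $u$ is identified if and only if its coordinate is zero in every null vector of $\mathbf H_u$.*

*(b) If the pair condition fails for $(j,u)$, where $j\ne u$, then $b_{uj}$ is not identified.*

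*Proof:* (a) Equations (2) and (3) are equivalent, so an admissible model has the observed effects exactly when it satisfies all the constraints. A sufficiently small multiple of any null vector can be added to the true parameters without leaving the admissible set.

(b) Every experiment in $\mathcal E_u$ leaves $x_j$ free, so $\rho_j+b_{ju}\rho_u$ vanishes on the sum in (4). Its coefficient on $x_u$ is zero, and its coefficient on $x_j$ is $1-b_{ju}b_{uj}\neq0$. Since $c_u=0$ on that sum, the remaining coefficients give a null vector with a nonzero coordinate for $b_{uj}$. □

> **Program 1** Discovery with off-target effects.
>
> 1. In each experiment, regress the free variables on the doses.
> 2. For each $u$, collect the constraints (3) from $\mathcal E_u$.
> 3. Solve each system by least squares. Mark as undetermined every unknown involved in a null vector of $\mathbf H_u$.
> 4. If $\mathbf B$ is determined and passive data with covariance $\mathbf\Sigma_{\mathbf x}$ are available, also return $\mathbf\Sigma_{\mathbf e}=(\mathbf I-\mathbf B)\mathbf\Sigma_{\mathbf x}(\mathbf I-\mathbf B)^T$.

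Given exact experimental effects, Program 1 returns precisely the identified entries of $\mathbf B$ and $\mathbf\Gamma$, with no faithfulness or genericity assumption. If every $\mathbf H_u$ has full column rank, the least squares solution is continuous in the effects, so the estimates from finite samples are consistent.

If $S=V$ and only single-reagent experiments are performed, each $\gamma_{uk}$ occurs in at most one distinct constraint, and can be chosen to satisfy it. Every admissible $\mathbf B$ then fits the data, even when the pair condition holds for all pairs.

## 4 IDENTIFIABILITY

We now ask which sets of experiments give $\mathbf H_u$ full rank. For a nonempty group $\mathcal F$ of experiments, let $Y=\bigcup_{J\in\mathcal F}J$ and $I=\bigcap_{J\in\mathcal F}J$, and define its *score*

$$f(\mathcal F)=|Y|+|S\cap(Y\setminus I)|.$$

A group earns one point for each reagent it uses, and a second point for each suspect reagent that is present in some of its experiments and absent from others.

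**Definition 1** *Let $r_u$ be the minimum of $f(\mathcal F_1)+\dots+f(\mathcal F_s)$ over all partitions of $\mathcal E_u$ into nonempty groups, with $r_u=0$ if $\mathcal E_u$ is empty. The experiments satisfy the* partition condition *if $r_u\ge p_u$ for every $u$.*

**Theorem 1** *For every admissible model, $\operatorname{rank}\mathbf H_u\le r_u$, with equality for almost all admissible models. If the partition condition holds, then $\mathbf B$ and $\mathbf\Gamma$ are identified for almost all admissible models. If it fails, then $\mathbf B$ is not identified for any admissible model.*

Counting labels shows that

$$f(\mathcal F)=D-\Big|\bigcap_{J\in\mathcal F}A_J\Big|.\tag{5}$$

The key point of the proof is that, after a change of coordinates, the spaces $W_J$ are intersections of generic hyperplanes. The dimension formula for sums of such intersections is known in coding theory (Dau et al. 2014; Brakensiek et al. 2023). Steps 1 and 2 below reprove it for completeness.

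*Proof of necessity:* The forms common to a group $\mathcal F$ are independent, since they lie in a single $A_J$. They vanish on $W_J$ for every $J\in\mathcal F$. By (5), $\sum_{J\in\mathcal F}W_J$ therefore has dimension at most $f(\mathcal F)$. Summing over a partition and using (4) gives $\operatorname{rank}\mathbf H_u\le r_u$.

If $r_u<p_u$, then $\mathbf H_u$ has a nonzero null vector. If this vector involves an entry of $\mathbf B$, that entry is not identified. Otherwise, since each constraint contains at most one unknown entry of $\mathbf\Gamma$, some $\gamma_{uj}$ occurs in no constraint. The pair condition then fails for $(j,u)$, and Lemma 1(b) applies. □

*Proof of sufficiency:* Fix $u$. All experiments in this proof belong to $\mathcal E_u$, which we may assume is nonempty.

*Step 1: weights.* Choose nonnegative integers $\delta_J$ such that

$$\delta(\mathcal F):=\sum_{J\in\mathcal F}\delta_J\le f(\mathcal F)\quad\text{for every group }\mathcal F,\tag{6}$$

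and such that no $\delta_J$ can be increased. Call a group *tight* if equality holds in (6). By maximality, every experiment lies in a tight group.

If $\mathcal F$ and $\mathcal G$ intersect, (5) gives

$$f(\mathcal F\cup\mathcal G)+f(\mathcal F\cap\mathcal G)\le f(\mathcal F)+f(\mathcal G).$$

If both are tight, the right side equals $\delta(\mathcal F\cup\mathcal G)+\delta(\mathcal F\cap\mathcal G)$, so their union is tight too. The maximal tight groups therefore partition $\mathcal E_u$, which gives $\delta(\mathcal E_u)\ge r_u$. Summing (6) over a minimizing partition gives the reverse inequality. Thus $\delta(\mathcal E_u)=r_u\le D$.

*Step 2: one configuration of the required rank.* For the moment, allow arbitrary linear forms on $\mathbb R^D$ to be assigned to the labels $\rho_v,\alpha_v,\beta_v$. Call an assignment *good* if each $A_J$ is independent and the sum of the kernels $W_J$ has dimension at least $r_u$.

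Reserve disjoint sets $C_J$ of coordinates, with $|C_J|=\delta_J$. Require each form in $A_J$ to have coefficient zero on $C_J$, and leave all other coefficients free. Then $W_J$ contains the unit vectors of $C_J$, so the sum of the kernels has dimension at least $r_u$.

To check independence, take a nonempty $L\subseteq A_J$ and let $\mathcal F=\{J':L\subseteq A_{J'}\}$. The coordinates on which all forms of $L$ are required to vanish are those in $\bigcup_{J'\in\mathcal F}C_{J'}$. Their number is

$$\delta(\mathcal F)\le f(\mathcal F)\le D-|L|.$$

By Hall's theorem, the forms of $A_J$ can be matched to distinct coordinates on which their coefficients are free. The corresponding maximal minor is a nonzero polynomial in the free coefficients. Choose values at which these finitely many polynomials, one for each $J$, are all nonzero. This assignment is good.

*Step 3: return to causal models.* Let $\mathbf\Phi_J$ have the forms of $A_J$ as rows. When they are independent, the orthogonal projector onto $W_J$ is

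$$\mathbf P_J=\mathbf I-\mathbf\Phi_J^T(\mathbf\Phi_J\mathbf\Phi_J^T)^{-1}\mathbf\Phi_J.$$

An assignment is good exactly when these inverses exist and some minor of order $r_u$ of $[\mathbf P_J]_{J\in\mathcal E_u}$ is nonzero. These minors are rational functions. Consequently, if an affine space of assignments contains one good assignment, almost all of its members are good.

Applied to the space of all assignments, this gives a good one in which the $2|S|$ forms $\alpha_v,\beta_v$ are independent. Change coordinates so that they become $x_v-c_v$ and $c_v$. Now hold them fixed and vary the $\rho_v$. We obtain a good assignment in which each $\rho_v$ has a nonzero coefficient on $x_v$, and we scale that coefficient to 1.

For $v\in S$, remove the coefficient of $c_v$ from $\rho_v$ by subtracting a multiple of $\beta_v$. This does not change the span of any $A_J$, because $A_J$ contains $\beta_v$ whenever it contains $\rho_v$.

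The assignment now comes from a pair $(\mathbf B,\mathbf\Gamma)$ with the required zero entries, although it need not be stable. Such pairs form an affine space of assignments, so almost all of them are good, and in particular almost all admissible ones. Equation (4) and Lemma 1 complete the proof. □

For $S=\emptyset$, the minimum defining $r_u$ is attained by a single group, and the partition condition is the pair condition for all ordered pairs. In that case Eberhardt et al. (2010) obtain identification of every model. For $S=V$ the word "almost" cannot be removed: if $\mathbf B+\mathbf\Gamma=0$, all experimental effects vanish whatever $\mathbf B$ is.

For $S=V$, the one-group partition requires both the pair condition and that every two variables be free together in some experiment. The partition into single experiments requires at least as many constraints as unknowns. These requirements do not suffice. For example, let $n=5$ and let $\mathcal E_5$ consist of $\{4\}$ and the nonempty subsets of $\{1,2,3\}$. The requirements hold for $u=5$, with 13 constraints for 8 unknowns. But putting $\{4\}$ in a group of its own gives a total score of only $1+6=7$.

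The condition can be checked in polynomial time. Provided $\delta(\mathcal E_u)\le D$, the matchings of Step 2 exist if and only if (6) holds. For the direction not shown above, apply a matching to the forms common to $\mathcal F$. Hence $r_u$ can be computed by raising the weights one unit at a time and testing for bipartite matchings.

## 5 SELECTING EXPERIMENTS

From now on every reagent is suspect, so $S=V$ and $p_u=2(n-1)$. With specific reagents, $n$ single-variable experiments identify the model. If reagents are applied in pairs, two additional experiments suffice for almost all models.

**Corollary 1** *Let $S=V$ and $n\ge4$. With at most two reagents per experiment, the smallest number of experiments satisfying the partition condition is $n+2$. It is attained by*

$$\{1,2\},\{2,3\},\dots,\{n-1,n\},\{n,1\},\{1,3\},\{2,4\}.$$

*Proof:* Each experiment supplies at most $2(n-2)$ constraints, and there are $2n(n-1)$ unknowns. At least $n(n-1)/(n-2)>n+1$ experiments are therefore needed.

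View the listed experiments as a cycle with two disjoint chords. Deleting a vertex $u$ leaves a path through the other vertices and at least one chord. Give weight 2 to the $n-2$ path edges and to one such chord, and weight 0 to any remaining edge.

Consider a group of $q$ edges of weight 2. If $q=1$, its score is 2. If $q\ge2$ and the edges share a vertex, its score is $2q+1$. Otherwise its score is twice the number of vertices covered. This is at least $2q$, because the edges contain at most one cycle. Scores do not decrease when experiments are added to a group, so (6) holds. Hence $r_u\ge2(n-1)$. □

For experiments of unrestricted size, the pair condition can be met by $m$ experiments exactly when $n\le\binom m{\lfloor m/2\rfloor}$ (Spencer 1970; Hyttinen et al. 2013).

**Corollary 2** *Let $S=V$. For all sufficiently large $n$, the smallest number of experiments satisfying the partition condition is the least $m$ with*

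$$n\le\binom m{\lfloor m/2\rfloor+1}.$$

*This exceeds the optimum for the pair condition by at most one.*

*Proof of necessity:* By the one-group partition, any two of the families $\mathcal E_1,\dots,\mathcal E_n$ intersect, and neither contains the other. Milner (1968) proved that a collection of subsets of an $m$-set with these two properties has at most $\binom m{\lfloor m/2\rfloor+1}$ members. □

*Proof of sufficiency:* Let $m$ be as stated and put $q=m-\lfloor m/2\rfloor-1$. We assign to each variable $v$ a distinct set $T_v$ of $q$ experiments that target it. There are at least $n$ such sets.

We can arrange that every two experiments lie together in at least $m2^q$ of the sets $T_v$. Indeed, each pair of experiments lies in $\binom{m-2}{q-2}$ candidate sets. Both this number and $n$ are at least a constant times $2^m/\sqrt m$. Meeting the requirement for all pairs uses at most $m^32^{m/2}$ sets, so it is possible for large $n$. Choose the remaining sets arbitrarily.

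Fix $u$ and a partition of $\mathcal E_u$ into $s$ groups. Its total score is $\sum_{v\ne u}w_v$, where a group contributes 0 to $w_v$ if it misses $T_v$, 1 if it is contained in $T_v$, and 2 otherwise. The set $T_v\setminus T_u$ is nonempty, and it is a proper subset of $\mathcal E_u$ because $2q<m$. If $s=1$, every $w_v$ is therefore 2.

Suppose $s\ge2$. Any given set equals $T_v\setminus T_u$ for at most $2^q$ variables. We always have $w_v\ge1$, with equality only if $T_v\setminus T_u$ is one of the groups. So at most $s2^q$ variables have $w_v=1$.

Now pick two experiments in different groups. A variable targeted in both has $w_v\ge3$, unless $T_v\setminus T_u$ is exactly the union of those two groups. So at least $(m-1)2^q\ge s2^q$ variables have $w_v\ge3$. The total score is thus at least $2(n-1)$.

Finally, $\binom m{\lfloor m/2\rfloor+1}=\binom m{\lfloor m/2\rfloor}$ for odd $m$, which gives the comparison with the pair condition. □

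## 6 SPARSE GRAPHS

Sparse models have measure zero, so Theorem 1 does not guarantee their identification. We therefore fix a *graph*, meaning a choice of the entries of $\mathbf B$ and $\mathbf\Gamma$ that may be nonzero. In this section "almost all" refers to these entries. The graph is not known to the procedure, and identification is still among all admissible models with $S=V$.

Call $k$ a *source* of $j$ if the graph contains the edge $x_k\to x_j$ or an off-target effect of reagent $k$ on $x_j$. Write $N(j)$ for the set of sources of $j$, and $N(T)=\bigcup_{j\in T}N(j)$.

**Definition 2** *An ordered pair $(j,u)$ of distinct variables is* excitable *if $N(j)\not\subseteq\{u\}$, or if $x_u\to x_j$ is an edge and $N(u)\not\subseteq\{j\}$. The* load *$\Delta$ is the least nonnegative integer such that every variable that has a source can be assigned one, with no source used more than $\Delta$ times.*

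All pairs are excitable if every variable has two sources, or if the edges form a strongly connected graph on at least three variables. The load is 1 if the variables can be covered by disjoint directed cycles.

**Theorem 2** *Let $S=V$ and fix a graph.*

*(a) If $(j,u)$ is not excitable, then no set of experiments identifies $b_{uj}$, for any admissible parameter values on the graph.*

*(b) If $m$ experiments identify $b_{uj}$ for all excitable pairs at some admissible parameter value on the graph, then $m\ge\Delta-2$. If every variable has a source, then also $m\ge\log_2n-1$.*

*(c) For almost all admissible parameter values on the graph, the experiments with at most two reagents identify $b_{uj}$ and $\gamma_{uj}$ for all excitable pairs. With probability at least $1-\eta$, the same holds for*

$$m\ge12\Delta+8\ln(2n^2/\eta)$$

*independent random experiments, each applying every reagent independently with probability $1/2$.*

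Thus, when every variable has a source, the optimal number of experiments is of order $\Delta+\log n$.

In the proof we write $y_v$ for a change in $b_{uv}$, and $h_k$ for a change in $g_{uk}:=b_{uk}+\gamma_{uk}$. The null vectors of $\mathbf H_u$ correspond to the solutions of

$$h_k+\sum_{v\in U\setminus\{u\}}y_v\,t^J_{vk}=0\qquad(J\in\mathcal E_u,\ k\in J).\tag{7}$$

*Proof of (a):* Suppose $x_u$ and $x_j$ are both free. Since $N(j)\subseteq\{u\}$, we have $t^J_{jk}=b_{ju}t^J_{uk}$. If $x_u\to x_j$ is not an edge, this is zero. If it is an edge, then $N(u)\subseteq\{j\}$, so $t^J_{uk}=b_{uj}t^J_{jk}$. As $b_{ju}b_{uj}\ne1$, again $t^J_{jk}=0$. Thus $y_j$ does not occur in (7). □

*Proof of (b):* We may assume $\Delta\ge1$. By Hall's theorem, there is a set $T$ of variables with sources such that $|T|>(\Delta-1)|N(T)|$. By the pigeonhole principle, we can choose $u$ so that at most one $j\in T$ has $N(j)=\{u\}$. Remove that variable and $u$ from $T$, obtaining $T'$. All pairs $(v,u)$ with $v\in T'$ are excitable, so the columns of (7) belonging to these $y_v$ must be independent.

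Consider one experiment, with effect matrix $\mathbf R=(t^J_{vk})$, and put $K=T'\cap U$. Then

$$(\mathbf I-\mathbf B_{KK})\mathbf R_{KJ}=(\mathbf B+\mathbf\Gamma)_{KJ}+\mathbf B_{K,U\setminus K}\mathbf R_{U\setminus K,J}.$$

The two terms on the right have ranks at most $|N(T)\cap J|$ and $|N(T)\cap U|$. Each experiment therefore contributes rank at most $|N(T)|$ to these columns. Hence

$$m|N(T)|\ge|T|-2\ge(\Delta-2)|N(T)|.$$

Next suppose that every variable has a source, and that three variables are targeted in exactly the same experiments. Call one of them $j$. At least one of the other two, say $u$, satisfies $N(j)\ne\{u\}$. Then $(j,u)$ is excitable but violates the pair condition, contradicting Lemma 1(b). So $n\le2\cdot2^m$. □

*Proof of (c):* Fix $u$, and let $Q$ be the set of $j$ for which $(j,u)$ is excitable. By (a), the columns of (7) for $y_v$ with $v\notin Q$ vanish. The other entries are rational functions of the parameters. It therefore suffices to make the remaining columns independent at one parameter value on the graph.

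Let $\pi$ be an assignment of sources with load $\Delta$. Choose parameters as follows, setting all others to zero.

- For each $j\ne u$ with a source other than $u$, choose one such source $k$, taking $k=\pi(j)$ unless $\pi(j)=u$. Set one available parameter, $b_{jk}$ or $\gamma_{jk}$, equal to $\varepsilon$.
- For every other $j\in Q$, set $b_{ju}=1$. Such a $j$ has $\pi(j)=u$.
- For each $k\in N(u)$, set one available parameter, $b_{uk}$ or $\gamma_{uk}$, equal to $\varepsilon$.

At $\varepsilon=0$ only column $u$ of $\mathbf B$ can be nonzero. Thus $\mathbf B_{UU}^2=0$ for every $U$, and the model is admissible for small $\varepsilon$. For $J\in\mathcal E_u$, $k\in J$ and $v\in U\setminus\{u\}$, equation (2) gives

$$t^J_{vk}=g_{vk}+b_{vu}g_{uk}+O(\varepsilon^2)=\varepsilon\,\mathbf 1[v\in Q_k]+O(\varepsilon^2).$$

Here $Q_k$ consists of the variables in the first item that chose $k$, together with the variables other than $k$ in the second item if $k\in N(u)$. The sets $Q_k$, $k\ne u$, cover $Q$. Each lies in $\pi^{-1}(k)\cup\pi^{-1}(u)$, so $|Q_k|\le2\Delta$.

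Divide the $y$-columns of (7) by $\varepsilon$ and let $\varepsilon\to0$. The limiting system is

$$h_k+\sum_{v\in Q_k\cap U}y_v=0\qquad(J\in\mathcal E_u,\ k\in J).$$

It has only the zero solution if, for every $k\neq u$, the vectors

$$\big(1,(\mathbf 1[v\in U])_{v\in Q_k}\big),\qquad\text{over experiments with }k\in J,\ u\notin J,\tag{8}$$

span $\mathbb R^{1+|Q_k|}$. Full rank then persists for small $\varepsilon\ne0$.

The experiments $\{k\}$ and $\{k,v\}$, $v\in Q_k$, provide such a spanning set. For random experiments it suffices that the vectors (8) span modulo 2. Fix a nonzero linear functional modulo 2. With probability at least $1/8$, a random experiment has $k\in J$ and $u\notin J$ and gives a vector on which the functional is nonzero. A union bound over functionals and pairs $(u,k)$ bounds the failure probability by

$$n^2\,2^{2\Delta+1}e^{-m/8}\le\eta.\qquad\square$$

## 7 INTERACTING REAGENTS

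So far, the off-target effects of a reagent have not depended on which other reagents are present. We now replace $\gamma_{uk}$ by an unknown polynomial $\gamma_{uk}(J)$ of degree at most $d$ in the indicators of the other reagents applied. The bound $d$ is known, and $d=0$ is the previous model. A graph now specifies which edge coefficients and which polynomial coefficients may be nonzero. As before, it is not known to the procedure.

**Theorem 3** *Let every reagent be suspect, with interactions of degree at most $d$.*

*(a) If no experiment applies more than $d+1$ reagents, every admissible $\mathbf B$ is compatible with the experimental effects.*

*(b) Suppose that every variable lies on, or downstream of, a directed cycle with at least $d+3$ variables. Then, for almost all admissible parameter values on the graph, the experiments with at most $d+2$ reagents identify $\mathbf B$.*

*Proof of (a):* For any candidate $\mathbf B$, the constraints (3) prescribe $\gamma_{uk}(J)$ only on sets with $|J\setminus\{k\}|\le d$. By Möbius inversion, a polynomial of degree at most $d$ can take arbitrary values on these sets. □

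*Proof of (b):* Choose a maximal family of disjoint directed cycles of length at least $d+3$. Every other cycle of at least that length meets one of them, so every variable can be reached from the chosen cycles. Extend them by a forest, so that each variable has exactly one selected incoming edge. Walking backwards along selected edges from any variable visits at least $d+3$ distinct variables.

Fix $u$. The difference between two models with the same effects satisfies (7), where $h_k$ is now a polynomial $h_k(J)$ of degree at most $d$. For each $j\ne u$, list the first $d+2$ variables other than $u$ on the backward walk from $j$, beginning with $j$ itself. Call the last one $k$, and let $P$ be the set of the other $d+1$.

Add the equations (7) for this $k$ and $J=\{k\}\cup T$, over all $T\subseteq P$, with signs $(-1)^{|T|}$. This takes $d+1$ differences and so eliminates $h_k$. We obtain

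$$\sum_{v\ne u}M_{jv}y_v=0,\qquad M_{jv}=\sum_{T\subseteq P}(-1)^{|T|}\,t^{\{k\}\cup T}_{vk},$$

with the convention $t^J_{vk}=0$ for $v\in J$. The entries of the square matrix $\mathbf M$ are rational in the true parameters. It suffices to show that $\mathbf M$ is nonsingular at one parameter value.

Give the selected edges coefficient $\varepsilon$ and set all other parameters to zero. Then $t^J_{vk}=\varepsilon^\ell$ if the backward walk from $v$ first meets $J$ at $k$, after $\ell\ge1$ steps. Otherwise $t^J_{vk}=0$. The alternating sum therefore equals $\varepsilon^\ell$ if the walk visits all of $P$ before first reaching $k$, and is zero otherwise.

The walk from $j$ has this property, with some length $\ell_j$. Any other walk with this property passes through $j$, and so is longer. After row $j$ is divided by $\varepsilon^{\ell_j}$, the matrix $\mathbf M$ tends to the identity as $\varepsilon\to0$. □

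The assumption that reagents leave the other edge coefficients unchanged cannot simply be dropped. Suppose reagent $j$ may alter the equation of $x_u$ arbitrarily. Use $\rho_u$ as that equation when the reagent is present, and a rescaling of $\rho_u+\tau\rho_j$ when it is absent. All experimental effects stay the same, while $b_{uj}$ becomes $(b_{uj}-\tau)/(1-\tau b_{ju})$.

## 8 FLOW CYTOMETRY DATA

The experiments analyzed by Eberhardt et al. (2010) apply inhibitors of Akt, PKC, PIP2 and Mek one at a time. In our model, with all four inhibitors suspect, such experiments place no restriction on the direct effects among these molecules, even if the doses are varied. By Corollary 1, the six pairwise combinations with randomized doses would identify all twelve direct effects and all twelve off-target effects, for almost all parameter values.

The question about Mek and Raf needs only two experiments. The estimates of Eberhardt et al. indicate that the PKC inhibitor strongly affects Mek. Taking $x_1,x_2,x_3$ to be PKC, Mek and Raf, equation (1) gives the direct effect of Mek on Raf relative to these three molecules. If there is such feedback, holding Mek fixed changes the response of Raf to the PKC inhibitor. If the Mek inhibitor only has a side effect on Raf, that response is unchanged. This test relies on the assumptions of Section 2. The data they analyzed contain no combinations of inhibitors, so we propose the test without carrying it out.

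## 9 CONCLUSIONS

Linear cyclic models with latent variables can be identified without a single specific intervention, provided that each reagent fixes its target and its side effects are additive linear shifts. The partition condition says exactly which sets of experiments achieve this for almost all models. In the settings of Corollaries 1 and 2, doubling the number of unknowns costs at most two additional experiments. For sparse graphs with generic coefficients, the identifiable direct effects are exactly those of the excitable pairs.

These results concern identification, and the cost in samples may be much larger than the cost in experiments. As equation (1) shows, the estimates become imprecise when reagents move the other variables only weakly. Choosing combinations of reagents to minimize the estimation error remains open.
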